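# Counting Convex Solves: Limits of Epigraph Lifting under Gaussian Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The H-DC method of Lage, Wong and Ehrhardt minimizes a network-regularized objective through a sequence of convex programs. We bound what any such sequence can achieve. Let $y=Au+\nu\xi$ consist of $n\le d$ noisy Gaussian measurements of a signal drawn from any prior on the unit ball of $\mathbb R^d$, with $\nu\le1$. We consider $T\le n$ *exact, adaptively chosen convex programs* in $(x,Ax)$, with ties broken by least norm. Up to an additive $e^{-n}$, they improve on a blind guess of $u$, at any fixed accuracy, by a factor of at most $d^3e^{O(n)}\nu^{-T}$ in probability. The bound covers H-DC with convex activations, networks of any size and adaptive penalty schedules, provided these depend on $A$ only through earlier solves.

For binary signals, small noise and $n$ a small multiple of $d$, we obtain a *sharp threshold* of $d/\log_2(1/\nu)$ solves. For a heavily weighted regularizer with $2d$ neurons, the best approximation ratio available from $T$ solves is $4^{(1+o(1))d/T}$ as $d/T\to\infty$. The matching methods use exhaustive search. We also give one-dimensional Mumford–Shah instances whose global minimizers recover the signal, but on which recovery takes $\Theta(n)$ solves.

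## 1 Introduction

Reconstruction with a learned prior leads to problems of the form

$$
\min_{x\in\mathbb R^d}\;F(x)=D(x)+\lambda R(x),\qquad D(x)=\tfrac12\|Ax-y\|^2, \tag{P}
$$

where $R$ is a neural network. Lage, Wong and Ehrhardt [1] replace the forward pass of $R$ by epigraph constraints and charge a penalty $\rho$ for the slack. They show that the lifted problem is a difference-of-convex (DC) program, and that a finite penalty is exact when the activations are Lipschitz. Their algorithm, H-DC, raises $\rho$ in stages and runs the DC algorithm (DCA) at each stage. In their experiments it reaches lower objective values than gradient methods.

**Representation versus information.** The lifting depends on the network chosen to represent $R$, so there is much freedom to improve it. The directions left open in [1] are more general activations, larger networks, and adaptive schedules with guarantees. We ask how much these can deliver together. NP-hardness does not settle this, because a very large network can hide an arbitrary computation inside one convex subproblem. We therefore make all computation free and count only the convex programs that involve $A$.

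### 1.1 Related Work

**Lifting and DC programming.** DC methods for optimizing over trained networks also appear in [2, 3]. Like [1], these works develop formulations and algorithms. Our concern is a limit that holds for every choice of lifting.

**One convex program.** The box relaxation recovers a binary signal from noiseless Gaussian measurements once $n$ exceeds about $d/2$ [4]. The closest lower bound to ours is that of Celentano and Montanari [5]. In proportional asymptotics, and under conditions on the penalty, they show that a *single* convex-penalized least-squares estimator cannot beat Bayes approximate message passing. Their constants are much more precise than ours. Our bound allows a number of adaptive programs proportional to $d$ and an arbitrary prior on the ball.

**Iterations on Gaussian data.** Lower bounds for a fixed number of first-order iterations are proved in [6]. A state evolution for methods that interleave first-order and saddle-point updates is derived in [7]. We do not predict the trajectory, and we need no smoothness or conditioning assumption on the subproblems.

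**Query lower bounds.** Lower bounds on the number of matrix–vector products are known for eigenvalue problems and linear systems [8, 9, 10]. They do not directly limit convex solves. One exact solve can invert an ill-conditioned linear system, a task that may need a number of products proportional to its size [9].

**Conditioning on a convex solve.** Our proof uses Gaussian conditioning as in [11, 9], a truncated likelihood ratio as in [8], and a change of variables of Kac–Rice type [12]. It also uses a forbidden range of overlaps, an idea applied to regression in [13]. Two further steps handle convex solves. First, we bound the effect of their Jacobians by a binomial coefficient, however ill-conditioned the programs are. Second, we show that one solve is unlikely to jump over the forbidden range.

**Contributions.** For Gaussian $A$, we prove the following.

- A non-asymptotic bound on the success probability of any sequence of convex solves, for any prior on the unit ball (Theorem 2).
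- Matching lower and upper bounds for binary signals with $n/d$ small, both for the number of solves and for the approximation ratio (Corollary 3).
- A lower bound linear in $n$ for a family of instances with the truncated quadratic regularizer used in [1] (Corollary 4).

## 2 Sequences of Convex Solves

### 2.1 Recovery problem

Let $\mu$ be a probability measure on the closed unit ball of $\mathbb R^d$. We observe

$$
y=Au+\nu\xi. \tag{1}
$$

Here $u\sim\mu$, the matrix $A\in\mathbb R^{n\times d}$ and the vector $\xi\in\mathbb R^n$ have i.i.d. standard Gaussian entries, and all three are independent. The best chance of guessing $u$ to accuracy $\gamma$ without data is

$$
\omega(\gamma)=\sup_{v\in\mathbb R^d}\mu\{u:\|u-v\|\le\gamma\}.
$$

### 2.2 Convex solves

A **$T$-solve method** knows $\mu$, $\nu$ and $y$, and may use an independent random seed. At step $t=1,\dots,T$ it chooses a proper closed convex function $\Psi_t$ on $\mathbb R^d\times\mathbb R^n$. It then receives $(x_t,Ax_t)$, where $x_t$ is the least-norm solution of

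$$
\min_x\;\Psi_t(x,Ax). \tag{2}
$$

We require that a solution exists almost surely. After step $T$ the method outputs a point $\hat x$.

Each choice may be any Borel function of the seed, $y$ and the earlier answers, with convex functions carrying the topology of epi-convergence. The answers are exact real vectors.

A product $Av$ costs one solve, using the indicator of $\{x=v\}$. So does a product $A^\top r$, using $\Psi(x,w)=\frac12\|x\|^2-\langle r,w\rangle$. In particular, $n$ solves reveal $A$.

To place H-DC in this class, consider a network

$$
z_0=x,\qquad z_\ell=\sigma_\ell(\phi_\ell),\qquad \phi_\ell=W_\ell z_{\ell-1}+U_\ell x+b_\ell,\qquad R(x)=V^\top z_L,
$$

with convex activations. The set $\mathcal C=\{(x,\boldsymbol z):z_\ell\ge\sigma_\ell(\phi_\ell)\text{ for all }\ell\}$ is convex. A DCA step takes a subgradient $q$ of $\lambda\sum_\ell\rho_\ell\mathbf 1^\top\sigma_\ell(\phi_\ell)$ at the current iterate. It then minimizes $D(x)+h(x)$, where

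$$
h(x)=\inf_{\boldsymbol z:\,(x,\boldsymbol z)\in\mathcal C}\Big\{\lambda V^\top z_L+\lambda\sum_\ell\rho_\ell\mathbf 1^\top z_\ell-\langle q,(x,\boldsymbol z)\rangle\Big\}. \tag{3}
$$

**Proposition 1.** *Consider a run of H-DC with at most $T$ DCA steps in total, each solvable and each returning a solution whose $x$-part has least norm. Suppose the network, the penalties, the starting points, the subgradients and the choices among optimal $\boldsymbol z$ depend on $A$ only through $y$ and the answers received so far. Then the run is a $T$-solve method.*

Indeed, $h$ is convex, and $h<\infty$ everywhere because the forward pass is feasible. Solvability makes $h$ finite at one point, hence finite and continuous everywhere. The step is therefore (2) with $\Psi(x,w)=\frac12\|w-y\|^2+h(x)$. Once $x$ is known, $\boldsymbol z$ is obtained from (3) without using $A$.

**Remark 1 (Scope).** The network may have any size and may be replaced at every step. The schedule may be adaptive, non-monotone or different for each neuron, and restarts are allowed. The class excludes networks trained with access to $A$. It also excludes programs that apply $A$ to several vectors at once, such as semidefinite relaxations.

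### 2.3 Theoretical properties

**Theorem 2.** *Let $1\le T\le n\le d$ and $\nu,\gamma\in(0,1]$. Under model (1), every $T$-solve method satisfies*

$$
\mathbb P\big(\|\hat x-u\|<\gamma\big)\;\le\;e^{-n}+d^3\Big(\frac{15}{\gamma}\Big)^{2n+2}\nu^{-T}\,\omega(\gamma). \tag{4}
$$

The main feature of (4) is the exponent of $\nu$. Each measurement carries about $\log_2(1/\nu)$ bits, so the data hold about $n\log_2(1/\nu)$. At fixed $\gamma$, the bound credits $T$ solves with only $T\log_2(1/\nu)+O(n+\log d)$ bits. Apart from an allowance that does not grow as the noise falls, a convex program over all the data is worth one measurement. Proofs are in the supplementary material.

## 3 Consequences for H-DC

### 3.1 Binary signals

Let $S=\{\pm d^{-1/2}\}^d$ and

$$
R(x)=\sum_{i=1}^d\big|\,|x_i|-d^{-1/2}\big|. \tag{5}
$$

This network has two layers and $2d$ absolute-value neurons, the activation used in the synthetic experiments of [1]. If $\operatorname{rd}(x)$ is a nearest point of $S$, then $R(x)=\|x-\operatorname{rd}(x)\|_1$. Suppose that

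$$
\lambda>\max_{c\in S}\|\nabla D(c)\|_\infty. \tag{6}
$$

Convexity of $D$ then gives $F(x)\ge D(\operatorname{rd}(x))$, strictly if $x\notin S$. The global minimizers of $F$ are therefore the minimizers of $D$ over $S$.

**Corollary 3.** *For each $\varepsilon\in(0,1)$ there are $p,\alpha,C>0$ such that the following holds for all large $d$. Let $u$ be uniform on $S$, let $1\le T\le n\le\alpha d$ and $\nu\in(0,1)$, and set $T^*=d/\log_2(1/\nu)$.*

1. ***Below the threshold.*** *If $T\le(1-\varepsilon)T^*$, then for every $T$-solve method $\operatorname{rd}(\hat x)$ has at least $pd$ wrong signs, with probability at least $1-2e^{-n}$.*

2. ***Above the threshold.*** *If $T\ge(1+\varepsilon)T^*$, then some $T$-solve method has at most $\nu^{\varepsilon/2}d$ wrong signs, with probability at least $1-2^{-\varepsilon d/2}$.*

3. ***Lower bound on the ratio.*** *Take $n=\lfloor\alpha d\rfloor$, $\nu=2^{-(1-\varepsilon)d/T}$, $\lambda\ge20d$ and $R$ as in (5). For every $T$-solve method, with probability at least $1-6e^{-n}$, condition (6) holds and*
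$$F(\hat x)\ge C^{-1}\,4^{(1-\varepsilon)d/T}\,\min F.$$

4. ***Upper bound on the ratio.*** *For $R$ as in (5), some randomized $T$-solve method achieves*
$$F(\hat x)\le175\cdot4^{d/T}\,\min F$$
*with probability at least $1/2$, for every fixed $A$, $y$ and $\lambda$ satisfying (6).*

Properties 1 and 2 locate the threshold to within a factor $1\pm\varepsilon$ once $\nu^{\varepsilon/2}<p$. The proof of Property 2, with $T=n$, also shows that under (6) the global minimizers of (P) recover the signal when $n\ge(1+\varepsilon)T^*$. At a fixed small noise level and $n=\lfloor\alpha d\rfloor$, the model (P) is thus adequate, yet H-DC needs a number of DCA steps proportional to $d$.

Properties 3 and 4 identify the best ratio that $T$ solves can guarantee under (6) as $4^{(1+o(1))d/T}$ when $d/T\to\infty$. With a bounded number of stages and DCA steps, no representation of (5) gives H-DC a ratio subexponential in $d$.

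**Remark 2.** The methods in Properties 2 and 4 collect $T$ linear equations and search $S$ exhaustively. Their analysis is a standard union bound. They show that the lower bounds are sharp for the class. We do not claim that H-DC attains them.

### 3.2 Mumford–Shah regularizer

The imaging experiment of [1] uses a network fitted to a truncated quadratic. We consider the one-dimensional objective

$$
F(x)=\tfrac12\|Ax-y\|^2+\sum_{i=1}^{d-1}\min\{(x_{i+1}-x_i)^2,\beta\}. \tag{7}
$$

Let $d=k^2$ and split the coordinates into $k$ blocks of length $k$. The signal $u$ has one spike of height $k^{-1/2}$ in each block, at independent uniform positions.

**Corollary 4.** *Take $n=20k$, $\nu=d^{-3}$ and $\beta=50\nu^2$, and let $k\to\infty$.*

1. ***Global minimizers succeed.*** *With probability tending to one, every global minimizer of (7) is within $O(d^{-1/4})$ of $u$.*

2. ***Short sequences fail.*** *Every method with at most $n/400$ solves has $\|\hat x-u\|\ge1/2$ with probability tending to one.*

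Since $n$ solves reveal $A$, recovery takes $\Theta(n)$ solves. The lower bound holds whichever network is used to represent or approximate the potential.

## 4 Conclusion

Under Gaussian sensing, richer activations, larger networks and adaptive schedules cannot take H-DC past the bound (4). For binary signals this bound gives the threshold for recovery and the exponent of the optimal approximation ratio, both to leading order.

The constants are not optimized, and the results concern high dimension, so they are consistent with the experiments in [1]. They do not cover inpainting masks. It remains open to find the largest ratio $n/d$ at which linearly many solves are needed.

---

# Supplementary Materials

We use the standard Gaussian bounds, for $\tau>0$ and $n\le d$,

$$
\mathbb P(\chi_m^2>5m)\le e^{-m},\qquad \mathbb P(\chi_m^2\le\tau m)\le(e\tau)^{m/2},\qquad \mathbb P(\|A\|>3\sqrt d)\le e^{-d/2}. \tag{8}
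$$

The unit ball and the unit sphere of $\mathbb R^m$ have $\tau$-nets of size at most $(1+2/\tau)^m$. We write $\varphi_\kappa$ for the centered Gaussian density with covariance $\kappa^2I$.

## A Proof of Theorem 2

We first replace exact solves by slightly perturbed ones, for which the conditional law of $A$ is explicit. We then show that the span of the iterates stays away from $u$.

### 1. Reduction to perturbed solves

Call $\Psi:\mathbb R^{d+n}\to\mathbb R$ *regular* if it is strongly convex and has a Lipschitz gradient. A *perturbed solve* is specified by a regular $\Psi$ and a number $\kappa>0$. It draws a fresh vector $b=(b',b'')\sim N(0,\kappa^2I_{d+n})$ and computes

$$
x=\arg\min_{x'}\big\{\Psi(x',Ax'+b'')-\langle b',x'\rangle\big\},\qquad \zeta=(x,Ax+b''),\qquad r=\nabla_w\Psi(\zeta).
$$

It reveals $(\zeta,Ax,A^\top r)$.

A *perturbed method* chooses each pair $(\Psi,\kappa)$ from a finite list, by a Borel rule applied to its history. The history $\mathcal H_t$ consists of an independent seed, $y$, and the first $t$ answers.

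**Lemma 5.** *Let $Z$ be a random element, and let $\Psi_Z$ be a Borel family of proper closed convex functions. Suppose that $\Psi_Z(x,Ax)$ almost surely has a least-norm minimizer $x^*$. Then there is a sequence of finite-valued Borel rules $Z\mapsto(\Psi,\kappa)$ whose perturbed solutions converge to $x^*$ in probability.*

*Proof.* We use three facts from [14, Chapter 7].

- Proper closed convex functions form a separable metrizable space under epi-convergence.
- Epi-convergence implies locally uniform convergence of the Moreau envelopes $e_\eta\Psi$, for each $\eta>0$.
- Minimizers of convex functions converge if the functions epi-converge to a proper function with a unique minimizer.

For $\theta,\eta>0$, the function

$$
e_\eta\Psi_Z(x,w)+\theta\|x\|^2+\eta\|w\|^2
$$

is regular. Let $x_{\theta,\eta}$ be its minimizer subject to $w=Ax$. As $\eta\downarrow0$ the envelopes increase to $\Psi_Z$, so the restricted functions epi-converge and $x_{\theta,\eta}$ tends to the minimizer of $\Psi_Z(x,Ax)+\theta\|x\|^2$. As $\theta\downarrow0$, this Tikhonov solution tends to $x^*$.

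For fixed $\theta$, $\eta$ and $A$, the point $x_{\theta,\eta}$ depends continuously on $\Psi_Z$. By separability, $Z\mapsto\Psi_Z$ is a pointwise limit of finite-valued Borel maps. Finally, for a regular function, the perturbed solution tends to the unperturbed one as $\kappa\downarrow0$.

Each of these limits holds almost surely. Choosing $\theta$, then $\eta$, then the finite-valued map, and then $\kappa$ makes the error arbitrarily small in probability. ∎

**Lemma 6.** *Under (1), the output of a deterministic $T$-solve method is a limit in probability of outputs of perturbed methods with $T$ steps.*

*Proof.* Let $Z_t=(y,(x_j,Ax_j)_{j\le t})$ be the exact transcript. We show by induction that $Z_t$ is a limit in probability of outputs of perturbed methods with $t$ steps. This is clear for $t=0$.

Assume it for $t$, and let $g$ be a finite-valued Borel function. By inner regularity, the level sets of $g$ contain compact sets that together carry almost all the law of $Z_t$. These sets are at positive distance from one another. Assigning a sufficiently accurate estimate of $Z_t$ to the nearest one therefore computes $g(Z_t)$ with probability arbitrarily close to one.

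Apply this to the pair formed by a finite-valued approximation of $Z_t$ and a rule from Lemma 5 for $\Psi_{t+1}$. One more perturbed solve then approximates $(x_{t+1},Ax_{t+1})$, which completes the induction. Finally, apply the same decoding to finite-valued approximations of $\hat x$ as a function of $Z_T$. ∎

By conditioning on the seed, we may assume the method in Theorem 2 is deterministic. The event in (4) is defined by a strict inequality, so by Lemma 6 it suffices to prove (4) for perturbed methods.

### 2. Conditional law of the matrix

For a perturbed method, set

$$
X_t=\operatorname{span}(x_1,\dots,x_t),\qquad Y_t=\operatorname{span}(r_1,\dots,r_t).
$$

Let $\Pi_t$ and $\Theta_t$ be the orthogonal projections onto $X_t^\perp$ and $Y_t^\perp$. Let $\mathbb Q_y$ be the law of a run in which $y$ is a fixed vector and $A$ is standard Gaussian.

**Lemma 7.** *Let $t\le n$. Under $\mathbb Q_y$, for almost every history, $\dim X_t=\dim Y_t=t$. Moreover, for every $v\notin X_t$, the conditional law of $\Theta_tAv$ given $\mathcal H_t$ has a density on $Y_t^\perp$ bounded by*

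$$
\binom nt\big(2\pi\|\Pi_tv\|^2\big)^{-(n-t)/2}.
$$

*Proof.* Write $\hat A=\begin{pmatrix}I\\A\end{pmatrix}$. The optimality conditions of a perturbed solve read $\Phi_A(\zeta)=b$, where

$$
\Phi_A(x,w)=\big(\hat A^\top\nabla\Psi(x,w),\;w-Ax\big).
$$

This map is Lipschitz, and it is bijective by strong convexity. For almost every $\zeta$, the Hessian $M(\zeta)=\nabla^2\Psi(\zeta)$ exists and is symmetric positive definite. The volume-preserving substitution $w=Ax+b''$ makes the derivative of $\Phi_A$ block triangular, so its Jacobian is $\det(\hat A^\top M(\zeta)\hat A)$.

By the area formula, given $A$ and the past, $\zeta$ has density

$$
\varphi_\kappa\big(\Phi_A(\zeta)\big)\,\det\big(\hat A^\top M(\zeta)\hat A\big). \tag{9}
$$

Since $\nabla\Psi$ is bi-Lipschitz, both $x$ and $r$ have densities. This proves the claim about dimensions.

For fixed $\zeta$, the vectors $x$ and $r$ are fixed. The first factor in (9) then depends on $A$ only through the linear statistic $(Ax,A^\top r)$, so it cancels when we condition on the answer. By induction on $t$, the conditional law of $A$ given $\mathcal H_t$ is the law of $\bar A+\Theta_tG\Pi_t$, reweighted by

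$$
J(A)=\prod_{j=1}^t\det\big(\hat A^\top M_j\hat A\big).
$$

Here $G$ is standard Gaussian, while $\bar A$ and the Hessians $M_j$ are determined by $\mathcal H_t$.

Put $e=\Pi_tv/\|\Pi_tv\|$ and $m=n-t$. Decompose $\Theta_tG\Pi_t=ge^\top+G'$ with $G'e=0$. Before reweighting, $g$ is standard Gaussian in $Y_t^\perp\cong\mathbb R^m$ and is independent of $G'$.

Fix $G'$. By the Cauchy–Binet formula, each factor of $J$ is the sum of the squared maximal minors of $M_j^{1/2}\hat A$. This matrix depends on $g$ through a rank-one term with fixed right factor $e^\top$, so each minor is affine in $g$. Hence

$$
J=\sum_i q_i(g)^2,\qquad \deg q_i\le t.
$$

Polynomials of degree at most $t$ in $m$ variables have an orthonormal basis in $L^2(\varphi_1)$ consisting of $\binom{m+t}{t}=\binom nt$ products of Hermite polynomials. Indritz's inequality [15] says that each orthonormal Hermite polynomial in one variable satisfies $H(s)^2\le e^{s^2/2}$. By Cauchy–Schwarz,

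$$
q_i(g)^2\varphi_1(g)\le\binom nt(2\pi)^{-m/2}\int q_i^2\,\varphi_1 .
$$

Summing over $i$ bounds the reweighted density of $g$ given $G'$ by $\binom nt(2\pi)^{-m/2}$. The bound survives averaging over $G'$. The lemma follows because $\Theta_tAv=\Theta_t\bar Av+\|\Pi_tv\|\,g$. ∎

### 3. Change of measure

We return to model (1). Define

$$
\delta_t=\operatorname{dist}(u,X_t),\qquad \mathcal Y=\{\|y\|^2\le10n\}.
$$

Given $u$, the entries of $y$ are independent centered Gaussians of variance at most $2$. Thus $\mathbb P(\mathcal Y^c)\le e^{-n}$ by (8).

**Lemma 8.** *Consider a perturbed method, $t\le n$ and $a\in(0,1]$. If $B\subset\mathbb R^d$ is determined by $\mathcal H_t$ and always satisfies $\mu(B)\le\mu_0$, then*

$$
\mathbb P(\mathcal Y,\ \delta_t\ge a,\ u\in B)\le(11/a)^n\,\nu^{-t}\mu_0 .
$$

*Proof.* The probability equals

$$
\int_{\|y\|^2\le10n}dy\int\mu(du)\;\mathbb E_{\mathbb Q_y}\big[\mathbf 1\{\delta_t\ge a,\ u\in B\}\,\varphi_\nu(y-Au)\big].
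$$

For fixed $u$, the indicator is determined by $\mathcal H_t$. Split $\varphi_\nu(y-Au)$ into its factors along $Y_t$ and $Y_t^\perp$. The first is at most $(2\pi\nu^2)^{-t/2}$.

The second is a probability density evaluated at $\Theta_ty-\Theta_tAu$. Its conditional expectation is at most the density bound in Lemma 7. On $\{\delta_t\ge a\}$ we therefore get

$$
\mathbb E_{\mathbb Q_y}[\varphi_\nu(y-Au)\mid\mathcal H_t]\le(2\pi)^{-n/2}(2/a)^n\nu^{-t}.
$$

Integration over $u\in B$ contributes at most $\mu_0$. The ball of radius $\sqrt{10n}$ has volume at most $(20\pi e)^{n/2}$, and $2\sqrt{10e}<11$. ∎

Let $E$ be a subspace of dimension at most $n$. The points of the unit ball within $\gamma/2$ of $E$ are covered by $(5/\gamma)^n$ balls of radius $\gamma$. Set

$$
\Lambda=(220/\gamma^2)^n\,\nu^{-T}\omega(\gamma).
$$

For every perturbed method, every $t\le T$, and every such $E$ determined by $\mathcal H_t$, Lemma 8 gives

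$$
\mathbb P\big(\mathcal Y,\ \delta_t\ge\gamma/4,\ \operatorname{dist}(u,E)\le\gamma/2\big)\le\Lambda. \tag{10}
$$

Taking $E=X_t$ bounds the probability that $\delta_t\in[\gamma/4,\gamma/2]$. It remains to control jumps over this interval.

### 4. No jump in one solve

**Lemma 9.** *For every perturbed method and every $t<T$,*

$$
\mathbb P(\mathcal Y,\ \delta_t\ge\gamma/2,\ \delta_{t+1}<\gamma/2)\le54\,d^2\gamma^{-2}\Lambda .
$$

*Proof.* Add the standard Gaussian vector that generates the perturbation at step $t+1$ to the seed. The first $t$ steps still form a perturbed method. The strongly convex function

$$
\psi(x,w)=\Psi_{t+1}(x,w+b'')-\langle b',x\rangle
$$

is now determined by $\mathcal H_t$, and $x_{t+1}$ minimizes $\psi(x,Ax)$. We compare this solve with other solves that could have been made at step $t+1$.

For nonzero $s\in X_t^\perp$, put $\delta(s)=\operatorname{dist}(u,X_t+\mathbb Rs)$. If $\|s\|,\|s'\|\ge1$, then

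$$
|\delta(s)-\delta(s')|\le\|s-s'\|. \tag{11}
$$

Indeed, the coefficient of $s$ in the projection of $u$ onto $X_t+\mathbb Rs$ has absolute value at most one, and likewise for $s'$.

**Step 1: one auxiliary program.** Suppose that $s\in X_t^\perp\setminus\{0\}$ is the unique solution of a program (2) determined by $\mathcal H_t$. Then

$$
\mathbb P(\mathcal Y,\ \gamma/4<\delta(s)<\gamma/2)\le\Lambda. \tag{12}
$$

To see this, use Lemma 5 to approximate $s$ by solutions $x'$ of perturbed solves with fresh noise. Each defines a perturbed method with $t+1$ steps, to which (10) applies with $E=X_t+\mathbb Rx'$. Since $s\notin X_t$, we have $\operatorname{dist}(u,X_t+\mathbb Rx')\to\delta(s)$ in probability. The interval in (12) is open, so the bound passes to the limit.

**Step 2: programs on a disc.** Let $v\in X_t^\perp$ be a unit vector and $f$ a finite convex function, both determined by $\mathcal H_t$. Assume that $s\mapsto f(s,As)$ is strictly convex. Let $s_\varrho$ be its minimizer over

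$$
K_\varrho=\{s\in X_t^\perp:\ \langle v,s\rangle=1,\ \|s-v\|\le\varrho\}.
$$

With $N=\lceil25d/\gamma^2\rceil$, we claim that

$$
\mathbb P\big(\mathcal Y,\ \delta_t\ge\gamma/2,\ \delta(s_{\sqrt d})<\gamma/2\big)\le(N+1)\Lambda. \tag{13}
$$

Let $\varrho<\varrho'$ and suppose $s_\varrho\ne s_{\varrho'}$. Every point of the segment between them, other than $s_\varrho$, has a smaller objective value than $s_\varrho$. All these points therefore lie outside $K_\varrho$. It follows that $\|s_\varrho-v\|=\varrho$ and $\langle s_\varrho-v,\,s_{\varrho'}-s_\varrho\rangle\ge0$. Expanding $\|s_{\varrho'}-v\|^2$ gives

$$
\|s_{\varrho'}-s_\varrho\|^2\le\varrho'^2-\varrho^2,
$$

which also holds when the two points coincide.

Take $\varrho_i^2=id/N$ for $i=0,\dots,N$. By (11), consecutive values of $\delta(s_{\varrho_i})$ differ by at most $\gamma/5$. On the event in (13), let $i$ be the first index with $\delta(s_{\varrho_i})<\gamma/2$.

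- If $i=0$, then $s_{\varrho_0}=v$, and (10) applies with $E=X_t+\mathbb Rv$.
- If $i\ge1$, then $\delta(s_{\varrho_i})\ge\gamma/2-\gamma/5>\gamma/4$, and (12) applies.

A union bound over $i$ proves (13).

**Step 3: removing the scale.** The vector $s^*=\Pi_tx_{t+1}$ is almost surely nonzero, and $\delta_{t+1}=\delta(s^*)$. Its length is unknown, so we construct programs on a disc that approximate its direction.

Let $v$ range over an orthonormal basis of $X_t^\perp$ determined by $\mathcal H_t$, together with the negatives of its elements. There are at most $2d$ such vectors, and at least one of the events

$$
\mathcal E_v=\{\langle v,s^*\rangle\ge\|s^*\|/\sqrt d\}
$$

occurs. Fix $v$. On $\mathcal E_v$, the point $s^\circ=s^*/\langle v,s^*\rangle$ lies in $K_{\sqrt d}$.

For $(s,w)\in X_t^\perp\times\mathbb R^n$, define

$$
\bar\psi(s,w)=\min_{x\in X_t}\psi(x+s,Ax+w)-\min_{x\in X_t}\psi(x,Ax).
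$$

This function is determined by $\mathcal H_t$, because $A$ is known on $X_t$. It is finite and strongly convex, and it vanishes at the origin. The point $s^*$ is the unique minimizer of $\bar\psi(s,As)$, so the minimum value $m^*$ is negative.

For integers $j,i\ge1$, let $C_{j,i}$ be the cone generated by $\{\bar\psi\le-i/j\}$, or $\{0\}$ if that set is empty. The generating set is compact, convex and avoids the origin. Thus $C_{j,i}$ is a closed convex cone, and it shrinks as $i$ grows. For $\eta\in(0,1)$, set

$$
f_{j,\eta}(s,w)=\sum_{i=1}^{j^2}\eta^i\operatorname{dist}\big((s,w),C_{j,i}\big)+\eta^{j^2+1}\|s\|^2 .
$$

Let $s_{j,\eta}$ minimize $f_{j,\eta}(s,As)$ over $K_{\sqrt d}$. The bound (13) applies to each $s_{j,\eta}$.

Work on $\mathcal E_v$, and take $j$ large enough that $i^*=\lfloor j|m^*|\rfloor$ lies in $[1,j^2]$. Then $(s^\circ,As^\circ)\in C_{j,i}$ for all $i\le i^*$. Hence $f_{j,\eta}(s^\circ,As^\circ)=O(\eta^{i^*+1})$ as $\eta\downarrow0$, and minimality gives

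$$
\operatorname{dist}\big((s_{j,\eta},As_{j,\eta}),C_{j,i^*}\big)=O(\eta).
$$

Every limit point of $s_{j,\eta}$ as $\eta\downarrow0$ therefore has the form $s'/\langle v,s'\rangle$, where

$$
\bar\psi(s',As')\le-i^*/j\le m^*+1/j.
$$

By strong convexity, all such $s'$ approach $s^*$ uniformly as $j\to\infty$. Thus, on $\mathcal E_v$,

$$
\lim_{j\to\infty}\limsup_{\eta\downarrow0}\|s_{j,\eta}-s^\circ\|=0 .
$$

We have $\delta(s^\circ)=\delta_{t+1}$. Applying Fatou's lemma twice to (13), and using (11), yields

$$
\mathbb P(\mathcal Y,\ \mathcal E_v,\ \delta_t\ge\gamma/2,\ \delta_{t+1}<\gamma/2)\le(N+1)\Lambda .
$$

Summing over $v$ and using $N+1\le27d/\gamma^2$ proves the lemma. ∎

### 5. Final bound

Suppose that $\mathcal Y$ holds and $\|\hat x-u\|<\gamma$. Then one of three cases occurs.

- $\delta_0=\|u\|<\gamma/2$. This has probability at most $\omega(\gamma)\le\Lambda$.
- $\delta_t\ge\gamma/2>\delta_{t+1}$ for some $t<T$. By Lemma 9, this contributes at most $54Td^2\gamma^{-2}\Lambda$.
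- $\delta_T\ge\gamma/2$. By Lemma 8, applied to the ball of radius $\gamma$ around $\hat x$, this contributes at most $\Lambda$.

Since $T\le d$,

$$
\mathbb P(\|\hat x-u\|<\gamma)\le e^{-n}+56\,d^3\gamma^{-2}\Lambda\le e^{-n}+d^3(15/\gamma)^{2n+2}\nu^{-T}\omega(\gamma).\qquad∎
$$

## B Proof of Corollary 3

Two points of $S$ that differ in $j$ signs are at squared distance $4j/d$. Let $h_2$ be the binary entropy in bits.

**1. Below the threshold.** Choose $p\in(0,1/8]$ with $h_2(4p)\le\varepsilon/4$, and put $\gamma=2\sqrt p$. Two points of $S$ in a ball of radius $\gamma$ differ in at most $4pd$ signs. Hence $\omega(\gamma)\le2^{-(1-\varepsilon/4)d}$.

Choose $\alpha\in(0,1/2]$ with $\big(e(15/\gamma)^2\big)^\alpha\le2^{\varepsilon/2}$. Since $\nu^{-T}\le2^{(1-\varepsilon)d}$, the second term in (4) is at most

$$
d^3(15/\gamma)^2\,2^{-\varepsilon d/4}e^{-n}\le e^{-n}
$$

for large $d$. Apply Theorem 2 to the method that outputs $\operatorname{rd}(\hat x)$.

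**2. Above the threshold.** Use $T$ solves to read the first $T$ rows $A_T$ of $A$. Output a point of $S$ with the least residual on these rows.

Let $c$ differ from $u$ in $j\ge\nu^{\varepsilon/2}d$ signs. Given $A$, the probability that $c$ fits these rows at least as well as $u$ is at most $\exp(-\|A_T(c-u)\|^2/(8\nu^2))$. The expectation of this bound is

$$
\big(1+j/(d\nu^2)\big)^{-T/2}\le\nu^{(1-\varepsilon/4)T}\le2^{-(1+\varepsilon/2)d}.
$$

A union bound over $c$ proves the claim.

**3. Lower bound on the ratio.** By (8), outside an event of probability $3e^{-n}$,

$$
\|A\|\le3\sqrt d,\qquad\|y\|^2\le10n,\qquad\|\xi\|^2\le5n.
$$

Then $\|\nabla D(c)\|_\infty\le\|A\|(\|A\|+\|y\|)<20d$ on $S$, so (6) holds. Also $\min F\le F(u)\le\frac52n\nu^2$.

Put $\tau=e^{-1}16^{-d/n}$, which is bounded below in terms of $\alpha$. Given $u$, for each $c\in S$ with $\|c-u\|\ge\gamma$, the entries of $Ac-y$ are independent centered Gaussians of variance at least $\gamma^2$. By (8), all such $c$ satisfy $D(c)\ge\frac12\tau\gamma^2n$, except with probability $2^d4^{-d}\le e^{-n}$.

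By Property 1, $\operatorname{rd}(\hat x)$ is such a point, except with probability $2e^{-n}$. Therefore

$$
F(\hat x)\ge D(\operatorname{rd}(\hat x))\ge\frac{\tau\gamma^2}{5\nu^2}\min F,
$$

and $\nu^{-2}=4^{(1-\varepsilon)d/T}$.

**4. Upper bound on the ratio.** Draw a standard Gaussian matrix $G\in\mathbb R^{T\times n}$ and obtain $GA$ with $T$ solves. Output $\hat c\in\arg\min_{c\in S}\|G(Ac-y)\|$.

Put $\tau=e^{-1}4^{-(d+2)/T}$. By (8), with probability at least $3/4$,

$$
\|G(Ac-y)\|^2\ge\tau T\|Ac-y\|^2\qquad\text{for all }c\in S.
$$

Let $c^*$ minimize $D$ over $S$. By Markov's inequality, $\|G(Ac^*-y)\|^2\le4T\|Ac^*-y\|^2$ with probability at least $3/4$. When both events occur,

$$
F(\hat c)=D(\hat c)\le(4/\tau)D(c^*)\le175\cdot4^{d/T}\min F.\qquad∎
$$

## C Proof of Corollary 4

**1. Global minimizers succeed.** The objective (7) is a minimum of finitely many nonnegative convex quadratics, so it has a global minimizer. With probability tending to one, $\|A\|\le3\sqrt d$ and $\|\xi\|^2\le5n$. We work on this event.

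Vectors with at most $5k$ nonzero consecutive differences lie in a union of at most $d^{5k}$ subspaces of dimension at most $6k$. In the unit sphere of each, take a net of mesh $d^{-3/2}/3$. By (8), a given net point $v$ satisfies $\|Av\|\le2/d$ with probability at most $d^{-n}$. The union bound is

$$
d^{5k}(9d^{3/2})^{6k}d^{-20k}=(9/d)^{6k}\to0 .
$$

Hence, with probability tending to one, $\|Av\|\ge\|v\|/d$ for every $v$ with at most $5k$ nonzero differences.

The signal has at most $2k$ nonzero differences, so $F(u)\le\frac52n\nu^2+2k\beta=3k\beta$. Let $x$ be a global minimizer. Then $\|Ax-y\|^2\le6k\beta$. At most $3k$ differences of $x$ have square at least $\beta$, and the squares of the remaining differences sum to at most $3k\beta$.

Let $q$ be the vector of partial sums of those remaining differences, starting from $q_1=0$. Then

$$
\|q\|\le d\sqrt{3k\beta}=O(d^{5/4}\nu),
$$

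and $v=x-u-q$ has at most $5k$ nonzero differences. Moreover,

$$
\|Av\|\le\|Ax-y\|+\nu\|\xi\|+\|A\|\,\|q\|=O(d^{7/4}\nu).
$$

Thus $\|x-u\|\le d\|Av\|+\|q\|=O(d^{11/4}\nu)=O(d^{-1/4})$.

**2. Short sequences fail.** Two signals in a ball of radius $1/2$ have the same spike position in at least $k/2$ blocks. Hence $\omega(1/2)\le2^kk^{-k/2}$.

For $T\le n/400=k/20$ we have $\nu^{-T}\le k^{3k/10}$. Theorem 2 with $\gamma=1/2$ gives

$$
\mathbb P(\|\hat x-u\|<1/2)\le e^{-20k}+e^{O(k)}k^{-k/5}\to0.\qquad∎
$$
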